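\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{times}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\defn}{\emph}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{Stable Matching with Unknown Prediction Errors:\\ Windows of Twice the Optimal Length Suffice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stable matching with predictions, every hospital prunes its preference list using a predicted rank of its match. The known efficiency guarantees need a promise: either valid error bounds are supplied, or some stable matching is at least as good as predicted for every hospital. We remove the promise. Let $D$ be the $\ell_1$ distance from the predictions to the nearest stable matching. The algorithm is given the lists pruned at the predicted ranks, and knows nothing about $D$, about which hospitals are wrong, or about the signs of their errors.

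We give a deterministic rule for growing a window around each prediction that reaches a stable matching with total window length at most $2D$. The best windows in hindsight have length $D$, and the factor $2$ is optimal even for randomized rules. A batched version finds a stable matching with $O(n+D\log n)$ proposals, whereas prefix-truncated deferred acceptance can make $\Omega(n^2)$ proposals when $D=1$. With total window length at most $3D$, we find the stable matching that is closest to the predictions. The algorithms allow arbitrary hospital capacities and incomplete lists.
\end{abstract}

\section{Introduction}

A hospital in a large residency market can evaluate only a small part of the applicant pool. Past outcomes tell it roughly how far down its list it will have to go, so it is natural to concentrate on the applicants near that rank. \citet{mmns} recently formalized this behavior. They showed that deferred acceptance (DA) \citep{gs} remains correct on the pruned lists, and becomes cheap, as long as a stable matching survives the pruning.

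In a market with thousands of hospitals, some forecasts will be too optimistic and others too pessimistic, and a few will be far off. It is hard to tell from the outcome which ones to revise. A hospital may have a vacancy because its own list is too short. It may also have one because a competitor's list is too long and has drawn its resident away. Revising the wrong forecast moves the imbalance elsewhere and can start a very long chain of rejections. This raises two questions.

\begin{enumerate}
\item \textbf{Instance size:} Can the hospitals discover windows that contain a stable matching, without making them much longer than the best windows in hindsight?
\item \textbf{Number of proposals:} Can the work be bounded by the distance to the nearest stable matching when the errors are unknown and have both signs?
\end{enumerate}

We answer both in the affirmative.

\subsection{Our Model: Predictions without a Promise}

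Consider for now $n$ residents and $n$ hospitals, where each agent $a$ has a complete list $L(a)$. The \defn{rank vector} $\sigma$ of a stable matching records the rank $\sigma_h$ of each hospital's partner on $L(h)$. Let $\cS$ be the set of rank vectors of stable matchings. Each hospital has a prediction $\rho_h$, and the \defn{total error} is
\[
D:=\min_{\sigma\in\cS}\ \sum_h|\sigma_h-\rho_h|.
\]
A \defn{window} for $h$ is an interval $[a_h,b_h]$ that contains $\rho_h$, and its length is $b_h-a_h$. Thus $D$ is exactly the least total length of windows that contain a stable matching.

\paragraph{Known truncation algorithms.}
\citet{mmns} analyze two algorithms. \defn{Window-truncated DA} (WDA) receives windows that are promised to contain a stable matching, and finds one with a number of proposals linear in their size. \defn{Prefix-truncated DA} (PDA) keeps the first $\rho_h$ entries of each hospital's list and lets the residents propose. If some $\sigma\in\cS$ satisfies $\sigma\le\rho$, it makes at most $n+\sum_h(\rho_h-\sigma_h)$ proposals and returns the closest such $\sigma$. Otherwise it extends the lists of the unmatched hospitals and runs again, with no bound in terms of the error.

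\paragraph{Access to the preferences.}
As in PDA, each resident $r$ has a \defn{pruned list} $\hat L(r)$, obtained from $L(r)$ by keeping the hospitals $h$ that rank $r$ within their first $\rho_h$ entries. One \defn{list access} returns the next entry of a pruned list, a specified entry of a hospital's list, or the rank of a specified agent on another agent's full list. The pruning is done once, at $\rho$, and as in the analysis of PDA it is not charged. Every later change to the lists is charged.

Some assumption of this kind is needed. Without the pruned lists, deciding whether $D=0$ takes $\Omega(n^2)$ Boolean queries \citep{gnor}, even if $D=O(n)$ is promised \citep[Section~5]{mmns}. When the hospitals' lists are public, as priorities in school choice often are, residents can prune their own lists and the pruning needs no communication.

\subsection{Our Contributions}

\paragraph{Windows of twice the optimal length.}
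Theorem~\ref{thm:grow} gives a deterministic algorithm that starts from windows of length zero and stops with windows of total length at most $2D$ that contain a stable matching. It finds such a matching using $O(n+D)$ list accesses. The promise needed by WDA can therefore be established along the way. The factor $2$ holds for arbitrary prices on the list entries. For instance, if only $k$ predictions are wrong, by any amounts, then it is enough for $2k$ hospitals to widen their windows.

The main idea is to repair everything that can be repaired inside the current windows, and then to widen them at \emph{all} hospitals that remain out of balance. We cannot tell which of these moves are correct. However, for every stable matching, at least half of the imbalance points toward it (Lemma~\ref{lem:half}).

\paragraph{Nearly linear number of proposals.}
An error of one rank at one hospital can make PDA use $(n-1)^2$ proposals (Lemma~\ref{lem:pda}). In Theorem~\ref{thm:fast}, a batched version of our algorithm finds a stable matching with $O(n+D)$ list accesses, $O(n+D\log n)$ proposals and $O(n+D\log^2 n)$ time. With constant average error, a stable matching is therefore found in nearly linear time once the lists are pruned. The same algorithm restores stability after preferences change, in time nearly linear in the size of the change plus the least possible adjustment of the hospitals' cutoffs (Corollary~\ref{cor:dynamic}). That bound includes the cost of keeping the lists pruned.

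\paragraph{Recovering the closest stable matching.}
Theorem~\ref{thm:closest} finds a stable matching at distance exactly $D$ from the predictions, with windows of total length at most $3D$ and $O(n+D)$ list accesses. The earlier algorithms for this task that we know of process the entire instance.

\paragraph{Lower bound.}
Theorem~\ref{thm:lower} shows that no algorithm that learns about the market by growing windows can replace the factor $2$ by a smaller constant, even with randomization.

\subsection{Related Work}

\paragraph{Stable matchings.}
We describe stable matchings by market-clearing cutoffs, following \citet{bs} and \citet{al}. The lattice facts in Section~\ref{sec:prelim} are standard \citep{gi,fleiner}, and we prove them in the form we need. The link between stable matching and nonexpansive maps goes back to \citet{feder} and \citet{subramanian}. \citet{brr} restore stability when the imbalance is of one kind, such as new vacancies.

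The closest work apart from \citet{mmns} is that of \citet{gh}. They start from an arbitrary vector of ranks and find the nearest stable matching in $O(n^3)$ time. \citet{bcknl} obtain the same running time when distance is the number of changed pairs. These bounds do not become subquadratic when the starting point is good. \citet{bampis} study competitive query algorithms for stable matching when one side's preferences are unknown. Their benchmark is the optimal set of queries, and there is no prediction.

\paragraph{Algorithms with predictions.}
\citet{dinitz} warm-start weighted bipartite matching from predicted dual variables. \citet{so} bound the running time by the distance to the \emph{set} of optimal solutions, as we do. Those analyses use a convex objective, and their bounds multiply the error by the cost of a computation on the whole input. General algorithms for $\ell_1$-contractions \citep{hlsw} may evaluate the map anywhere in its domain, which in our setting would mean pruning the lists afresh.

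We borrow two techniques. The charging in Theorem~\ref{thm:grow} is the pricing method of \citet{be} for vertex cover. Section~\ref{sec:closest} uses alternating paths as in K\H{o}nig's theorem, and explores lazily in the manner of local flow algorithms \citep{oz}.

\section{Preliminaries}\label{sec:prelim}

From now on each hospital $h\in H$ has a capacity $q_h\ge1$. Lists are strict and may be incomplete, and acceptability is mutual. We append to $L(h)$ a set of $q_h$ dummy residents who list only $h$. This preserves the stable matchings, with dummies taking the vacant positions, so every stable matching fills every hospital. Let $n$ count all residents, including dummies. In a rank vector, $\sigma_h$ is the rank of the worst resident assigned to $h$. In the setting of the introduction the dummies are never matched, and $\cS$ and $D$ are unchanged.

All norms are $\ell_1$ norms. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $e_h$ for a unit vector, $t^+=\max(t,0)$, and $t^-=\max(-t,0)$.

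\paragraph{Cutoffs.}
A \defn{cutoff vector} $c$ has integer coordinates $0\le c_h\le|L(h)|$. The prediction $\rho$ is an arbitrary cutoff vector. At $c$, hospital $h$ \defn{admits} the first $c_h$ residents on its list, and each resident \defn{chooses} its favorite admitting hospital, if there is one. The \defn{excess} of $h$ is
\[
z_h(c):=\#\{\text{residents who choose $h$ at $c$}\}-q_h,
\]
and $z_S(c):=\sum_{h\in S}z_h(c)$. We call $h$ \defn{overfull} if $z_h(c)>0$ and \defn{underfull} if $z_h(c)<0$. The vector $c$ is \defn{clearing} if $z(c)=0$. A clearing vector is \defn{tight at $h$} if the resident of rank $c_h$ on $L(h)$ chooses $h$.

Admitted dummies always choose their hospital. Hence $z_h(c)\ge c_h-|L(h)|$, and since also $z_h(c)\le c_h$, the vector $c-z(c)$ is a cutoff vector. For the same reason, a clearing vector that is not tight at $h$ has $c_h<|L(h)|$. These facts keep all the cutoffs below in range.

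\begin{observation}\label{obs:cutoff}
The choices at a clearing vector form a stable matching. The set $\cS$ consists of the clearing vectors that are tight at every hospital.
\end{observation}
\begin{proof}
At a clearing vector, a hospital that $r$ prefers to its choice does not admit $r$ and is filled with residents that it does admit. So the matching is stable, and if the vector is tight everywhere then it is the rank vector of this matching. Conversely, at the rank vector of a stable matching $\mu$, each matched resident $r$ is admitted by $\mu(r)$. Any admitting hospital that a resident prefers to its assignment would form a blocking pair with it. So the choices are $\mu$.
\end{proof}

\begin{lemma}\label{lem:subst}
Suppose that $c'_h\ge c_h$ for $h\in S$ and $c'_h\le c_h$ for $h\notin S$. Then every resident who chooses a hospital of $S$ at $c$ also does so at $c'$. In particular, $z_S(c')\ge z_S(c)$.
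\end{lemma}
\begin{proof}
Let $r$ choose $h\in S$ at $c$. Then $h$ admits $r$ at $c'$. A hospital outside $S$ that admits $r$ at $c'$ also admits $r$ at $c$, so $r$ likes it less than $h$.
\end{proof}

The cases $S=\{h\}$ and $S=H$ give, for $c\le c'$,
\begin{equation}\label{eq:mono}
z_h(c)\ge z_h(c')\ \text{ whenever } c_h=c'_h,\qquad\text{and}\qquad z_H(c)\le z_H(c').
\end{equation}

\begin{lemma}\label{lem:lattice}
The clearing vectors are closed under $\wedge$ and $\vee$, and so is $\cS$. Two clearing vectors that agree at $h$ assign the same residents to $h$.
\end{lemma}
\begin{proof}
Let $c,c'$ be clearing and let $x=c\vee c'$. At each hospital, $x$ agrees with $c$ or with $c'$. So \eqref{eq:mono} gives $z(x)\le0$ and $z_H(x)\ge0$, and $x$ is clearing. The proof for $\wedge$ is symmetric. If $c_h=c'_h$, then by Lemma~\ref{lem:subst} the $q_h$ residents who choose $h$ at $x$ also choose it at $c$ and at $c'$. This proves the last claim. It follows that whether a clearing vector is tight at $h$ depends only on its coordinate at $h$, so $\cS$ is closed under both operations.
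\end{proof}

The next observation is immediate from \eqref{eq:mono} and Lemma~\ref{lem:lattice}.

\begin{observation}\label{obs:forced}
Let $x$ be a clearing vector and $c$ a cutoff vector.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Suppose $x\le c$. If $h$ is overfull at $c$, then $x_h<c_h$. If no hospital is overfull, then $c$ is clearing.
\item Suppose $x\ge c$. If $h$ is underfull at $c$, then $x_h>c_h$. If no hospital is underfull, then $c$ is clearing.
\item If $x$ is not tight at $h$, then $\sigma_h\ne x_h$ for every $\sigma\in\cS$.
\end{enumerate}
\end{observation}

\paragraph{Windows and cells.}
We identify the windows with the set of cutoff vectors $W=\prod_h[a_h,b_h]$, which contains $\rho$. A \defn{cell} $(h,i)$ is position $i$ of $L(h)$. It is \defn{open} if $a_h<i\le b_h$. We write $|W|$ for the number of open cells, which is the total window length. The \defn{boundary cells} are $(h,a_h)$ and $(h,b_h+1)$, when they exist. Opening one of them widens a window by one. For a cutoff vector $c$, let
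\[
\Delta(c):=\{(h,i):\min(\rho_h,c_h)<i\le\max(\rho_h,c_h)\}.
\]
Then $|\Delta(c)|=\norm{c-\rho}$, and $c\in W$ if and only if all cells of $\Delta(c)$ are open.

Our algorithms start at $c=\rho$ with $W=\{\rho\}$. They open boundary cells and make \defn{moves}, each of which changes one cutoff by one within $W$. We count a \defn{proposal} for each initial choice and each time a resident switches to a hospital, even one that it has chosen before.

\begin{lemma}\label{lem:access}
If such an algorithm makes $M$ moves and ends with windows $W$, then it generates at most $n+M$ proposals. The choices, their ranks and the excesses can be maintained with $O(n+|W|)$ list accesses and in $O(n+(M+|W|)\log n)$ time.
\end{lemma}
\begin{proof}
A move changes the admission of one resident, so it causes at most one proposal. When a cell is opened, we read the resident in it. For each resident $r$, we read $\hat L(r)$ as far as the first hospital $h$ that ranks $r$ at most $a_h$, or to the end if there is none. We continue reading when the windows grow. Every entry that we pass corresponds to an open cell, so at most $n+|W|$ entries of pruned lists are read. For each resident--hospital pair that we meet, we look up both ranks.

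The hospital at which the reading stops admits $r$ throughout $W$. So at any $c\in W$, resident $r$ can only choose that hospital or one at which it occupies an open cell. We keep those of them that currently admit $r$ in a balanced search tree, and we keep lists of the overfull and underfull hospitals.
\end{proof}

\section{Window-Growing DA Algorithm}\label{sec:grow}

\subsection{Sensitivity of the Prefix-Truncated DA}

We first show that the bound for PDA does not survive the smallest error of the wrong sign.

\begin{lemma}\label{lem:pda}
For every $k\ge2$ there is a one-to-one instance with $k+1$ agents on each side, and a prediction with $D\le1$, on which the first run of PDA makes at least $k^2$ proposals.
\end{lemma}
\begin{proof}
The residents are $s,r_0,\dots,r_{k-1}$ and the hospitals are $g,h_0,\dots,h_{k-1}$, with indices modulo $k$. The lists are
\begin{align*}
L(r_i)&=[h_i,h_{i+1},\dots,h_{i+k-1},g], & L(h_j)&=[r_{j+1},\dots,r_{j+k},s]\quad(j\ne0),\\
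L(s)&=[g,h_0,\dots], & L(h_0)&=[s,r_1,\dots,r_k],\qquad L(g)=[r_0,s,\dots].
\end{align*}
Giving every resident its first choice is stable. Its rank vector has $\sigma_g=2$, $\sigma_{h_0}=k+1$, and $\sigma_{h_j}=k$ for $j\ne0$. Let $\rho=\sigma-e_g$.

All pairs $(r_i,h_j)$ survive the pruning. In the pruned instance $s$ and $h_0$ rank each other first, so DA matches them. Hence some $r_i$ is rejected by every $h_j$. If $i\ne1$, then $h_{i-1}$ ranks $r_i$ first, so $i=1$. Each $h_j$ with $1\le j\le k-1$ therefore ends with a resident that it prefers to $r_1$, that is, with one of $r_{j+1},\dots,r_k$. By downward induction on $j$, it ends with $r_{j+1}$, for whom it is the $k$th choice. Thus each of $r_0,\dots,r_{k-1}$ makes at least $k$ proposals.
\end{proof}

\subsection{Deciding Where to Grow}

We use two DA procedures that stay inside the windows. To \defn{lower} $c$ in $W$, repeatedly decrease by one the cutoff of an overfull hospital with $c_h>a_h$, until there is none. To \defn{raise} $c$ in $W$, repeatedly increase by one the cutoff of an underfull hospital with $c_h<b_h$, until there is none. To \defn{settle} $c$, lower it and then raise it. We call $c\in W$ \defn{settled} if every overfull hospital has $c_h=a_h$ and every underfull hospital has $c_h=b_h$.

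\begin{lemma}\label{lem:settle}
Settling any $c\in W$ takes at most $2|W|$ moves and produces a settled vector.
\end{lemma}
\begin{proof}
Each of the two stages is monotone, which bounds the number of moves. A move of the second stage at $h$ leaves $z_h\le0$ and increases no other excess. So a hospital that is overfull at the end was overfull throughout the second stage, and its cutoff is still $a_h$. The condition on underfull hospitals is the stopping rule of the second stage.
\end{proof}

A \defn{hint} for $W$ is an assignment $y$ of nonnegative weights to the boundary cells, not all zero, such that for \emph{every} $\sigma\in\cS$ at least half of the total weight lies on $\Delta(\sigma)$. The next two lemmas show that we can always find either a hint or a rank vector in $W$.

\begin{lemma}\label{lem:half}
Let $c$ be settled in $W$ and not clearing. Put weight $|z_h(c)|$ on $(h,a_h)$ for each overfull $h$, and on $(h,b_h+1)$ for each underfull $h$. This is a hint.
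\end{lemma}
\begin{proof}
Fix $\sigma\in\cS$. Split the overfull hospitals into the set $O_1$ of those with $\sigma_h<c_h$ and the set $O_0$ of the others. Split the underfull hospitals into the set $U_1$ of those with $\sigma_h>c_h$ and the set $U_0$ of the others. Since $c$ is settled, the weighted cell of $h$ lies in $\Delta(\sigma)$ exactly when $h\in O_1\cup U_1$. Write $y(X)=\sum_{h\in X}|z_h(c)|$.

Let $S=\{h:\sigma_h>c_h\}\cup O_0$. Then $\sigma\ge c$ on $S$ and $\sigma\le c$ outside $S$. Lemma~\ref{lem:subst} gives
\[
y(O_0)-y(U_1)=z_S(c)\le z_S(\sigma)=0.
\]
Let $S'=\{h:\sigma_h<c_h\}\cup U_0$. Then $c\ge\sigma$ on $S'$ and $c\le\sigma$ outside $S'$, so
\[
y(O_1)-y(U_0)=z_{S'}(c)\ge z_{S'}(\sigma)=0.
\]
Together these give $y(O_0)+y(U_0)\le y(O_1)+y(U_1)$.
\end{proof}

A clearing vector in $W$ already gives a stable matching. Its rank vector may still lie outside $W$, and the next lemma handles this case.

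\begin{lemma}\label{lem:tight}
If $W$ contains a clearing vector, then $O(|W|)$ moves suffice to find either a member of $\cS\cap W$ or a hint.
\end{lemma}
\begin{proof}
Lower the vector $b=(b_h)_h$ in $W$. By Observation~\ref{obs:forced}(a), it stays at or above every clearing vector of $W$, and no overfull hospital ever has cutoff $a_h$. It therefore ends at the greatest clearing vector $x$ of $W$. Let $s\le x$ be the rank vector of the matching chosen at $x$. If $s\in W$, we are done.

Otherwise, fix a hospital $g$ with $s_g<a_g$. Starting from $x$, increase the cutoff of $g$ by one, and then repeatedly increase the cutoff of an underfull hospital. Stop when no hospital is underfull, or when the next increase, possibly the first, would leave $W$. In the latter case let $h$ be the hospital concerned, and put weight one on $(h,b_h+1)$. In both cases put weight one on $(g,a_g)$.

It suffices to show that $\Delta(\sigma)$ contains a weighted cell for each $\sigma\in\cS$. Replacing $x_g$ by any value in $(s_g,x_g]$ changes no choice and gives a clearing vector that is not tight at $g$. By Observation~\ref{obs:forced}(c), either $\sigma_g\le s_g$ or $\sigma_g>x_g$. In the first case, $(g,a_g)\in\Delta(\sigma)$.

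In the second case, $\sigma\vee x$ is a clearing vector that is at least $x+e_g$. By Observation~\ref{obs:forced}(b), every increase that the process makes or attempts keeps it at or below $\sigma\vee x$. If it stopped with no underfull hospital, it would be at a clearing vector of $W$ greater than $x$, which is impossible. So it stops at a hospital $h$ with $(\sigma\vee x)_h>b_h\ge x_h$. Hence $\sigma_h>b_h$ and $(h,b_h+1)\in\Delta(\sigma)$.
\end{proof}

\subsection{Total Window Length}

Give each cell a nonnegative rational \defn{price}, and let $w(X)$ be the total price of a set $X$ of cells. The \textbf{window-growing DA} algorithm keeps a \defn{balance} for each cell, initially zero. Starting from $W=\{\rho\}$, it repeats the following steps.

\begin{enumerate}[noitemsep]
\item Settle the current vector in $W$. If the result is not clearing, take the hint $y$ of Lemma~\ref{lem:half}. Otherwise apply Lemma~\ref{lem:tight}, and either return a member of $\cS\cap W$ or obtain a hint $y$.
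\item Increase the balances at the rates $y$ until some cell of positive weight has balance equal to its price. (The increase may be zero.) Open that cell.
\end{enumerate}

\begin{theorem}\label{thm:grow}
Window-growing DA runs in polynomial time and returns a stable matching whose rank vector lies in the final windows. The open cells have total price at most $2\min_{\sigma\in\cS}w(\Delta(\sigma))$. With unit prices, $|W|\le2D$ and the algorithm uses $O(n+D)$ list accesses.
\end{theorem}
\begin{proof}
Each iteration makes $O(|W|)$ moves, and each but the last opens a cell, so the algorithm ends in polynomial time. Fix $\sigma\in\cS$. By the definition of a hint, at least half of each increase of the balances goes to cells of $\Delta(\sigma)$. No balance exceeds the price of its cell. The sum of all balances is therefore at most $2w(\Delta(\sigma))$. Every open cell has balance equal to its price, which proves the bound. The number of accesses follows from Lemma~\ref{lem:access}.
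\end{proof}

Other choices of prices give guarantees for other measures of error.

\begin{corollary}
Each of the following can be achieved by a suitable choice of prices.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Given error bounds $\eta_h$ that may be invalid, the windows $[\rho_h-\eta_h,\rho_h+\eta_h]$ are extended by a total of at most $2\min_{\sigma\in\cS}\sum_h(|\sigma_h-\rho_h|-\eta_h)^+$.
\item If some stable matching agrees with $\rho$ at all but $k$ hospitals, then at most $2k$ hospitals open a cell. Every other hospital is matched at exactly its predicted rank.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), give price zero to the cells $(h,i)$ with $\rho_h-\eta_h<i\le\rho_h+\eta_h$, and price one to the rest. For (b), give price one to the cells $(h,\rho_h)$ and $(h,\rho_h+1)$, and price zero to the rest.
\end{proof}

\section{Batched Window-Growing DA Algorithm}\label{sec:fast}

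Window-growing DA settles again after every opened cell, so the analysis above gives only $O(D^2)$ moves. We now open cells in batches and settle $O(\log n)$ times. The guarantee is in terms of
\[
D_0:=\min\{\norm{x-\rho}: x\text{ is clearing}\}\le D.
\]

The \textbf{batched} algorithm starts with $W=\{\rho\}$ and $c=\rho$. As long as $c$ is not clearing, it runs phases $j=0,1,2,\dots$ of the following form.

\begin{enumerate}[noitemsep]
\item Set $u:=c$ and repeat $2^j$ times: decrease every $a_h$ by $z_h(u)^+$, and then lower $u$ in $W$.
\item Set $v:=c$ and repeat $2^j$ times: increase every $b_h$ by $z_h(v)^-$, and then raise $v$ in $W$.
\item Return to $c$ and settle it in the enlarged windows.
\end{enumerate}

The vector $c$ is settled when a phase begins. Hence, at the start of each repetition of Step~1, the overfull hospitals have $u_h=a_h$. Likewise, at the start of each repetition of Step~2, the underfull hospitals have $v_h=b_h$.

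The analysis uses the map $T(c):=c-z(c)$, whose fixed points are the clearing vectors.

\begin{lemma}\label{lem:nonexp}
The map $T$ is monotone, and $\norm{T(c)-T(c')}\le\norm{c-c'}$ for all cutoff vectors $c,c'$.
\end{lemma}
\begin{proof}
Increase $c_h$ by one, and consider the newly admitted resident. If it keeps its choice, $T$ increases by $e_h$. If it switches to $h$ from $h'$, then $T$ increases by $e_{h'}$. If it had no hospital before, $T$ is unchanged. Both claims follow by joining $c$ to $c'$ by a shortest sequence of unit changes.
\end{proof}

Let $x$ be clearing and let $p$ be any cutoff vector. Going from $p$ to $T(p)$ takes $\norm{z(p)}$ unit steps. The number of these that decrease the distance to $x$ is
\[
g(p,x):=\sum_h\min\{z_h(p)^+,(p_h-x_h)^+\}+\sum_h\min\{z_h(p)^-,(x_h-p_h)^+\},
\]
and the others increase it. Since $\norm{T(p)-x}\le\norm{p-x}$, we have
\begin{equation}\label{eq:half}
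\norm{z(p)}\le2g(p,x).
\end{equation}

\begin{lemma}\label{lem:min}
If $c$ is settled in $W$, then $\norm{z(c)}\le\norm{z(p)}$ for every $p\in W$.
\end{lemma}
\begin{proof}
Since $c$ is settled, $c_h$ lies between $p_h$ and $T(c)_h$ for every $h$. Therefore
\[
\norm{z(c)}+\norm{c-p}=\norm{T(c)-p}\le\norm{T(c)-T(p)}+\norm{z(p)}\le\norm{c-p}+\norm{z(p)}.\qedhere
\]
\end{proof}

\subsection{Number of Proposals}

A phase may spend most of its effort on chains that later turn out to be unnecessary. The next lemma shows that any imbalance that survives the phase accounts for real progress in every repetition.

\begin{lemma}\label{lem:phase}
Let $x$ be clearing. Suppose that phase $j$ opens $G$ cells of $\Delta(x)$ and ends at $c'$. Then $2^j\norm{z(c')}\le2G$.
\end{lemma}
\begin{proof}
Fix $i\le2^j$. Let $u\le c\le v$ be the vectors at the start of the $i$th repetitions of Steps 1 and 2. The overfull hospitals at $u$ have $u_h=a_h$, and the underfull hospitals at $v$ have $v_h=b_h$. So the number of cells of $\Delta(x)$ opened by these two repetitions is
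\[
G_i=\sum_h\min\{z_h(u)^+,(u_h-x_h)^+\}+\sum_h\min\{z_h(v)^-,(x_h-v_h)^+\}.
\]
Let $p=(x\vee u)\wedge v$. Then $u\le p\le v$, so $p$ lies in the windows at the end of the phase, and $T(u)\le T(p)\le T(v)$. If $p_h>x_h$, then $p_h=u_h$, and hence $z_h(p)\le z_h(u)$. If $p_h<x_h$, then $p_h=v_h$, and hence $z_h(p)\ge z_h(v)$. Comparing term by term gives $g(p,x)\le G_i$. By Lemma~\ref{lem:min} and \eqref{eq:half},
\[
\norm{z(c')}\le\norm{z(p)}\le2G_i.
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:fast}
The batched algorithm returns a stable matching and ends with $|W|\le6D_0$. It uses $O(n+D_0)$ list accesses, $n+O(D_0\log n)$ proposals and $O(n+D_0\log^2n)$ time.
\end{theorem}
\begin{proof}
If $D_0=0$, no phase is run. Otherwise, let $x$ be a clearing vector with $|\Delta(x)|=D_0$, and let $t_j$ be the value of $\norm{z(c)}$ after $j$ phases. By \eqref{eq:half}, $t_0\le2D_0$. Each cell is opened at most once, so Lemma~\ref{lem:phase} gives
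\begin{equation}\label{eq:sum}
\sum_{j\ge0}2^jt_{j+1}\le2D_0.
\end{equation}
If phase $j+1$ is run, then $t_{j+1}\ge1$ and so $2^j\le2D_0$. There are thus at most $\log_2D_0+3=O(\log n)$ phases, with $O(D_0)$ repetitions in all. The final vector is clearing, and its choices are stable by Observation~\ref{obs:cutoff}.

Decreasing the cutoff of an overfull hospital by one does not increase $\sum_hz_h^+$. Increasing the cutoff of an underfull hospital by one does not increase $\sum_hz_h^-$. So phase $j$ opens at most $2^jt_j$ cells, and by \eqref{eq:sum},
\[
|W|\le t_0+2\sum_{j\ge0}2^jt_{j+1}\le6D_0.
\]
A phase consists of six monotone sequences of moves: from $c$ to the last $u$ and back, from $c$ to the last $v$ and back, and the two stages of settling. It makes at most $6|W|$ moves. Lemma~\ref{lem:access} gives the remaining claims.
\end{proof}

Interleaving this algorithm with ordinary DA also keeps the worst-case bound of $O(n^2)$.

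\subsection{Adapting to Changing Preferences}

When a market evolves, its previous cutoffs are a natural prediction, and the pruning can be maintained explicitly.

\begin{corollary}\label{cor:dynamic}
After $O(n^2\log n)$ preprocessing time, a clearing vector and its stable matching can be maintained with the following guarantee. A batch of $m$ swaps of adjacent (non-dummy) entries in the lists is processed in $O(m\log n+D_0\log^2n)$ worst-case time. Here $D_0$ is the distance from the current cutoffs to the nearest clearing vector of the new instance.
\end{corollary}
\begin{proof}
For each resident, store all hospitals that currently admit it in a balanced search tree ordered by its preferences. Also store the excesses and the lists of overfull and underfull hospitals. A swap or a move changes $O(1)$ entries of these structures. After applying the swaps, run the batched algorithm with the current cutoffs as $\rho$, storing only the windows of positive length. There is no initialization cost, and the proof of Theorem~\ref{thm:fast} bounds the number of moves, repetitions and opened cells by $O(D_0\log n)$.
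\end{proof}

\section{Recovering the Closest Stable Matching}\label{sec:closest}

With unit prices, window-growing DA returns a stable matching within distance $2D$ of the prediction. We now improve it to the closest one while opening at most $D$ further cells.

\begin{theorem}\label{thm:closest}
A stable matching whose rank vector is at distance exactly $D$ from $\rho$ can be found deterministically in polynomial time, with $|W|\le3D$ and $O(n+D)$ list accesses.
\end{theorem}

A vector $c$ \defn{includes} the cell $(h,i)$ if $i\le c_h$, and \defn{excludes} it otherwise. A cell is \defn{inner} if $\rho$ includes it, and \defn{outer} otherwise. Thus $\Delta(c)$ consists of the outer cells that $c$ includes and the inner cells that it excludes. A \defn{conflict} is a single cell, or a pair of one inner and one outer cell, that meets $\Delta(\sigma)$ for every $\sigma\in\cS$. There can be at most $D$ pairwise disjoint conflicts. We will find $D$ of them.

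\paragraph{Finding conflicts.}
Let $\tau\in\cS$ include the outer cell $u=(h,i)$. The \defn{descent from $\tau$ at $u$} first decreases the cutoff of $h$ to $i-1$. It then repeats the following rule. If some hospital is overfull, decrease its cutoff by one. If the vector is clearing but not tight at some hospital, decrease that hospital's cutoff by one. Otherwise stop. The descent \defn{succeeds} if it stops in $\cS$ and \defn{fails} otherwise. Each unit decrease \defn{drops} one cell.

\begin{lemma}\label{lem:descent}
If the descent drops an inner cell $v$, then $\{u,v\}$ is a conflict. If it fails, then $\{u\}$ is a conflict.
\end{lemma}
\begin{proof}
Let $\sigma\in\cS$ with $u\notin\Delta(\sigma)$, so that $\sigma$ excludes $u$. Then $\sigma\wedge\tau\in\cS$ lies at or below the vector obtained after the initial decrease. By Observation~\ref{obs:forced}(a) and (c), it remains at or below the current vector throughout. By part (a), the descent can only stop at a clearing vector, so it succeeds. A dropped cell $v$ is included in $\tau$ and excluded from $\sigma\wedge\tau$. Hence $\sigma$ excludes $v$, and $v\in\Delta(\sigma)$ if $v$ is inner.
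\end{proof}

The \defn{ascent} at an inner cell $(h,i)$ excluded from $\tau$ is symmetric. It increases the cutoff of $h$ to $i$, and then increases cutoffs of underfull hospitals, or of non-tight hospitals when the vector is clearing. Lemma~\ref{lem:descent} holds for it with inner and outer exchanged, using $\sigma\vee\tau$ and Observation~\ref{obs:forced}(b) and (c).

\begin{proof}[Proof of Theorem~\ref{thm:closest}]
Run window-growing DA with unit prices to obtain $\nu\in\cS\cap W$ with $|W|\le2D$. We maintain $\nu\in\cS\cap W$ and a family $\cF$ of disjoint conflicts, initially empty. The invariant is that each member of $\cF$ consists of open cells and contains exactly one cell of $\Delta(\nu)$. Call a cell \defn{covered} if it belongs to a member of $\cF$. If all cells of $\Delta(\nu)$ are covered, then $|\Delta(\nu)|=|\cF|\le D$, and we return $\nu$.

Otherwise, take an uncovered cell $u_0\in\Delta(\nu)$. Assume that it is outer; for an inner cell, use ascents instead. Set $\tau:=\nu$ and $U:=\{u_0\}$. While $\tau$ includes some $u\in U$, run the descent from $\tau$ at $u$ and replace $\tau$ by its result. Whenever this descent is about to drop an inner cell $v$, note that $\nu$ includes $v$, so $v\notin\Delta(\nu)$, and proceed as follows.
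\begin{itemize}[noitemsep]
\item If $v$ is covered, then its conflict is a pair $\{v,u'\}$ with $u'\in\Delta(\nu)$ outer. Drop $v$, add $u'$ to $U$, and call $u$ the parent of $u'$.
\item If $v$ is uncovered, interrupt the search.
\end{itemize}
We also interrupt the search if a descent fails. No cell is dropped twice, so no cell enters $U$ twice. Only outer cells included in $\nu$ and covered inner cells are dropped, so the search stays in $W$. There are two outcomes.

\emph{The search is interrupted during the descent at $u$.} Following parents gives a sequence
\[
u_0,\ v_1,\ u_1,\ \dots,\ v_k,\ u_k=u
\]
in which each $\{v_i,u_i\}$ belongs to $\cF$. By Lemma~\ref{lem:descent}, each $\{u_{i-1},v_i\}$ is a conflict. Replace the former pairs by the latter. If the descent failed, add the conflict $\{u\}$. If it was about to drop the uncovered cell $v$, add the conflict $\{u,v\}$. In this case $v$ is either open or a boundary cell, and we open it if necessary. We leave $\nu$ unchanged. The invariant holds, $|\cF|$ has grown by one, and at most one cell has been opened.

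\emph{The search finishes.} Then $\tau\in\cS\cap W$ excludes all the $|U|$ outer cells of $U$, and exactly $|U|-1$ inner cells have been dropped. So $|\Delta(\tau)|<|\Delta(\nu)|$. Every member of $\cF$ meets $\Delta(\tau)$ because it is a conflict. A member with a cell in $\Delta(\tau)\setminus\Delta(\nu)$ is a pair $\{v,u'\}$ with $u'\in U$, and then $u'\notin\Delta(\tau)$. So each member contains exactly one cell of $\Delta(\tau)$, and we set $\nu:=\tau$.

The first outcome occurs at most $D$ times because $|\cF|\le D$, and this gives $|W|\le3D$. The second occurs at most $D$ times because $|\Delta(\nu)|$ starts at $2D$ or less and never falls below $D$. Each search makes $O(|W|)$ moves. Lemma~\ref{lem:access} completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The number of list accesses must be linear in the error in the worst case. Indeed, take any instance with $k$ agents on each side, predict rank $k$ for every hospital, and pad it with isolated pairs. Then $D\le k^2$, the pruning removes nothing, and deterministic algorithms need $\Omega(k^2)$ accesses \citep{nh}. In this section we show that the constant in Theorem~\ref{thm:grow} is optimal as well.

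A \defn{window algorithm} starts with $W=\{\rho\}$ and opens boundary cells adaptively. It sees the residents at ranks $a_h,\dots,b_h$ of every hospital. For every $c\in W$, it also sees each resident's choice and that resident's rank at the chosen hospital. It may use randomness and unlimited computation, and it may stop only when $W\cap\cS\ne\emptyset$. Window-growing DA is a window algorithm.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ and every randomized window algorithm, there is a one-to-one instance with complete lists, and a prediction with $D>0$, such that $\mathbb{E}|W|\ge(2-\varepsilon)D$.
\end{theorem}

The instance has one overfull and one underfull hospital. They can be balanced by a chain of rejections or by a chain of list extensions, and the algorithm cannot tell which chain is short.

\paragraph{Constructing the instance.}
Fix an integer $K$ and a much larger integer $N$. For each $i\in\{1,2\}$ there are $N$ hospitals of \defn{type $i$}, with prediction $i$. There are two further hospitals $P$ and $G$, with $\rho_P=2$ and $\rho_G=1$. The instance is determined by a permutation $\pi$ of the hospitals with three cycles. The main cycle consists of $P$, a sequence of type-2 hospitals called \defn{arc 2}, then $G$, and a sequence of type-1 hospitals called \defn{arc 1}. The remaining hospitals of each type form one further cycle.

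Choose $i^*\in\{1,2\}$ and $d\in\{1,\dots,K\}$ uniformly at random. Arc $i^*$ has $d+1$ hospitals and the other arc has $3K$. Subject to this, $\pi$ is uniformly random.

There is one resident \defn{between} each hospital $h$ and its successor $\pi(h)$. It ranks $h$ first and $\pi(h)$ second. It is ranked second by $h$ and first by $\pi(h)$. Its name is $r_h$ if $\rho_h=2$, it is $r_{\pi(h)}$ if $\rho_h=\rho_{\pi(h)}=1$, and it is $s$ if $\pi(h)=P$. All lists are completed in a fixed order of the names. At $\rho$, each $r_h$ chooses $h$ and has rank $\rho_h$ there, and $s$ chooses $P$. These choices do not depend on $\pi$.

\begin{lemma}\label{lem:cycles}
The set $\cS$ consists of the vectors in $\{1,2\}^H$ that are constant on each cycle of $\pi$. Consequently $D=d+2$, and if $W\cap\cS\ne\emptyset$, then all hospitals of at least one arc have an open cell.
\end{lemma}
\begin{proof}
Such a vector describes a perfect matching in which every agent has one of its first two choices. No two agents rank each other first, so the matching is stable. The all-$2$ vector gives every resident its first choice, so it is the hospital-pessimal stable matching. Hence $\cS\subseteq\{1,2\}^H$. If $\sigma_h=2$, then $h$ takes the first choice of $\pi(h)$, so $\sigma_{\pi(h)}=2$. Thus $\sigma$ is constant on cycles. On the main cycle, it differs from $\rho$ either on $P$ and arc 2, or on $G$ and arc 1.
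\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the random bits of the algorithm. It \defn{touches} a hospital when it opens that hospital's first cell, so $|W|$ is at least the number of touches. Reveal the two neighbors of $P$ and of $G$ under $\pi$ at the start, and the two neighbors of any other hospital when it is touched.

This determines everything that the algorithm sees. The lists of touched hospitals and of the residents next to them are known. A resident between two untouched hospitals makes the same choice throughout $W$. An untouched hospital admits only residents next to it.

Call a hospital \defn{seen} if it is $P$ or $G$, or has been touched or revealed. A \defn{step on arc $i$} is a touch of the first or the last untouched hospital of that arc. Consider a \defn{reference experiment}, limited to $2K$ touches, in which each newly revealed neighbor is a uniformly random unseen hospital of the appropriate type. This experiment does not depend on $(i^*,d)$. In it, let $\theta_{i,j}$ be the index of the touch that is the $j$th step on arc $i$, or $2K$ if there is no such touch. Among the $2K$ numbers $\theta_{i,j}$ with $i\in\{1,2\}$ and $j\le K$, those below $2K$ are distinct. Their average is therefore at least $K+\frac12$.

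Now fix $(i^*,d)$ and consider the real experiment. Call it \defn{lucky} if one of the first $2K$ touches is of an unseen hospital that lies within distance $10K$, along its cycle, of a seen hospital. Only $O(K)$ hospitals are seen during these touches. By symmetry, the position of an unseen hospital is uniform among the $N-O(K)$ unseen positions of its type. So the experiment is lucky with probability $O(K^3/N)$.

In the absence of luck, a newly revealed neighbor can be a seen hospital only if the two explored ends of an arc meet. This does not happen before the $d$th step on arc $i^*$ or before the $2K$th touch. Newly revealed neighbors that are unseen are uniformly distributed, again by symmetry. We can thus couple the two experiments so that, except with probability $O(K^3/N)$, there is no luck and they give the same answers to all touches before the one numbered $\theta_{i^*,d}$. Before that touch neither arc is fully touched, so by Lemma~\ref{lem:cycles} the algorithm cannot stop. For $N$ large enough,
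\[
\mathbb{E}|W|\ \ge\ \mathbb{E}\,\theta_{i^*,d}-2K\cdot O(K^3/N)\ \ge\ K.
\]
The bound remains true after averaging over the algorithm's random bits. On the other hand, $\mathbb{E}D=(K+5)/2$. Some instance in the support therefore has $\mathbb{E}|W|\ge\frac{2K}{K+5}D$, and it remains to take $K$ large.
\end{proof}

\section{Conclusion}

Once the lists have been pruned at the predicted ranks, no promise about the errors is needed. The hospitals can find windows that contain a stable matching at twice the cost of the best windows in hindsight, and no window algorithm guarantees a smaller factor. The number of proposals can be kept within a logarithmic factor of the total error, and the closest stable matching can be found with $O(n+D)$ list accesses.

Two quantitative questions remain. We do not know whether $O(n+D)$ proposals suffice, as they do when all errors have the sign that PDA tolerates. For finding the closest stable matching, our bounds place the optimal factor in the window length between $2$ and $3$.

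\end{document}
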